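# Can the imputer make the deviance correction? The least attainable bias of uncorrected AIC in the normal linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

After multiple imputation, differences in AIC are biased by a trace of the relative-increase-in-variance (RIV) matrix, and the known remedies are applied by the analyst. We ask whether the imputer can remove this bias instead, so that ordinary AIC needs no correction. We work in the normal linear model with known variance, missing responses and a positive definite RIV. The imputer knows the candidate list, and bias is measured in the worst case over comparisons and parameter values. When the RIV is scaled by $r\to0$, the least attainable bias for any fixed finite list is exactly zero, or positive and exponentially small in $1/r$, or asymptotic to a positive multiple of $r$. A geometric criterion decides the case and gives the multiple. Nested lists fall in the exponential case, and we find the exact exponent, which involves a Bessel zero. The four subsets of two correlated predictors fall in the linear case. Finally, if the list contains a nested pair, every Bayesian imputer leaves a bias of order at least $r$, whatever its prior.

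*Keywords:* multiple imputation, model selection, information criterion, uncongeniality, minimax bias

## 1 Introduction

Multiple imputation is attractive because the difficult work is done once, by the imputer, after which analysts can use complete-data software (Rubin, 1987). Model comparison fits this arrangement poorly. Likelihood-ratio tests need special combining rules (Chan & Meng, 2022; Meng & Rubin, 1992), and information criteria need an extra penalty (Cavanaugh & Shumway, 1998; Shimodaira & Maeda, 2018).

Waldman (n.d.) identifies the penalty that congenial imputation calls for. The deviance between two nested models is inflated by $\operatorname{tr}(\mathrm{RIV}_\perp)$, the missing information in the tested directions. Removing that trace restores the complete-data expectation, which is the second level of his replication principle. He also reports that imputing under a strong ridge prior pushes selection past the complete-data benchmark.

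One imputer thus errs in one direction and another errs in the opposite direction. Is there an imputer that makes the *uncorrected* criterion right, for every comparison and every signal strength? We answer this in the normal linear model with known variance and missing responses, assuming that every parameter direction loses some information. All imputation methods are allowed, including those tailored to the candidate list. We write $B$ for the smallest worst-case bias that any of them achieves.

The obstacle is positivity. The corrected deviance is sometimes negative, and no completed data set has a negative deviance. So the imputer cannot always reproduce the correction, but it can sometimes compensate on neighboring data sets. For one tested parameter with RIV $r$, this reduces the bias from $r$ to

$$B=\exp\Big\{-\frac{\pi^2/2+o(1)}{r}\Big\},\qquad r\to0,$$

and no further. For other lists, compensation is impossible.

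Two lines of earlier work are close. One concerns nonnegative estimation. It includes the nonexistence of nonnegative unbiased estimators (Jacob & Thiery, 2015; LaMotte, 1973), minimum-bias quadratic estimators of variance components (Hartung, 1981), and estimation of a noncentrality parameter (Saxena & Alam, 1982). That exact unbiasedness fails for a nested pair is a fact of this familiar kind. The other line concerns the least second moment of a band-limited density (Bohman, 1960; Ehm et al., 2004), which supplies our Bessel constant. To our knowledge, the following results are new.

1. **A classification of all finite lists.** As the RIV is scaled by $r\to0$, $B$ is zero, $e^{-\Theta(1/r)}$, or asymptotic to a positive multiple of $r$. We give the criterion and the multiple (Theorem 3.1).
2. **The exact exponent for nested lists** (Theorem 3.2). A simpler closed-form imputer multiplies each coordinate's bias by at most $e^{-1/\gamma}$ in absolute value, where $\gamma$ is that coordinate's fraction of missing information (Proposition 4.1).
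3. **A limit on Bayesian imputation.** For small $r$, no prior removes more than a fixed fraction of the worst-case bias of a nested comparison (Theorem 3.3).
4. **A limit for correlated predictors.** Take all subsets of $d\ge2$ pairwise correlated predictors, with RIV equal to $rI$. Congenial imputation has worst-case bias $dr$, and every imputer has at least $(d-1)r$ (Proposition 4.2).

Section 2 fixes notation. Section 3 proves the theorems, Section 4 applies them to common lists, and Section 5 states their limits.

## 2 Background and notation

**The model.** The complete data are $z\sim N(Dh,I)$, where $h\in\mathbb R^d$ is parametrized so that $D^\top D=I$. A fixed set of responses is missing. The observed and missing rows of $D$, written $D_o$ and $D_m$, both have rank $d$. Put

$$\Sigma=(D_o^\top D_o)^{-1},\qquad R=\Sigma-I,\qquad \Gamma=D_m^\top D_m=R\Sigma^{-1}.$$

Then $R$ is the RIV and $\Gamma$ is the fraction-of-missing-information matrix. Every positive definite $R$ arises from some design. The complete-data and observed-data estimates are

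$$X=D^\top z\sim N(h,I),\qquad Y=\Sigma D_o^\top z_o\sim N(h,\Sigma).$$

The candidates are distinct subspaces $V_1,\dots,V_m$ of $\mathbb R^d$, with $m\ge2$, dimensions $q_k$ and orthogonal projections $P_k$. With complete data,

$$\mathrm{AIC}_k-\mathrm{AIC}_l=X^\top(P_l-P_k)X+2(q_k-q_l).$$

The penalties cancel from every bias below, so the results apply equally to BIC.

**Imputers.** An imputer is any randomized rule that fills in the missing responses $M$ times and leaves the observed ones unchanged. Let $X^{(1)},\dots,X^{(M)}$ be the completed-data estimates and $\bar X$ their mean. The analyst may average the $M$ criteria or maximize the averaged log-likelihood. Either choice replaces $XX^\top$ by a positive semidefinite matrix $\hat S$, namely the average of the $X^{(a)}X^{(a)\top}$ or $\bar X\bar X^\top$. We allow $M=\infty$ and require $\mathbb E_h\operatorname{tr}\hat S<\infty$ for all $h$. By sufficiency,

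$$S(y)=\mathbb E[\hat S\mid Y=y]\succeq0$$

does not depend on $h$.

Conversely, every measurable $S\succeq0$ with $\mathbb E_h\operatorname{tr}S(Y)<\infty$ comes from an imputer. To obtain any desired completed-data estimate $x$, solve

$$\Sigma^{-1}Y+\Gamma\tilde\phi=x \tag{1}$$

for the imputation parameter $\tilde\phi$. Then impute $D_m\tilde\phi$ plus noise orthogonal to the columns of $D_m$. Drawing $x\sim N(0,S(Y))$ once and using it in all $M$ imputations realizes $S$. We therefore identify an imputer with its function $S$.

**Contrasts and bias.** Let $\mathcal L$ be the linear span of the differences $P_l-P_k$, with norm

$$\|A\|=\min\Big\{\sum|c_{kl}|:\ A=\sum c_{kl}(P_l-P_k)\Big\}.$$

The operator norm satisfies $\|A\|_{\rm op}\le\|A\|$. Let $\varphi$ be the $N(0,\Sigma)$ density. Since $\mathbb E_hXX^\top=\mathbb E_h(YY^\top-R)$, the bias of a contrast $A\in\mathcal L$ is

$$b_A(h)=(\varphi*e_A)(h),\qquad e_A(y)=\operatorname{tr}\big[A\{S(y)-yy^\top+R\}\big]. \tag{2}$$

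The imputer's worst-case bias is

$$b=\sup_h\max_{k,l}|b_{P_l-P_k}(h)|=\sup_h\sup_{\|A\|\le1}|b_A(h)|,$$

and $B(R)$ is the infimum of $b$ over imputers.

By *congenial imputation* we mean a flat prior with $M=\infty$ and the averaged log-likelihood. It has $S(y)=yy^\top$ and $b_A=\operatorname{tr}(AR)$. For a nested pair, this is Waldman's $\operatorname{tr}(\mathrm{RIV}_\perp)$.

**Band-limited densities.** Let $\zeta_p$ be the first positive zero of the Bessel function $J_{p/2-1}$, so that $\zeta_1=\pi/2$. If a probability density $g$ on $\mathbb R^p$ has a characteristic function vanishing outside the ball of radius $\Omega$, then

$$\int|x|^2g(x)\,dx\ \ge\ 4\zeta_p^2/\Omega^2 \tag{3}$$

(Ehm et al., 2004; see Gorbachev et al., 2019, for related extremal problems). We also use the standard bound $\|f\|_{L^1}\le C\|\hat f\|_{H^d}$ on $\mathbb R^d$, where $\hat f$ is the Fourier transform and $H^d$ is the Sobolev space.

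**Semialgebraic sets.** We need three standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **S1.** Sets and maps defined from polynomial inequalities using real quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **S2.** A semialgebraic function of $s\in\mathbb R$ grows at most polynomially as $s\to\infty$. If it tends to infinity, it eventually exceeds $s^\alpha$ for some $\alpha>0$.
- **S3.** Given a semialgebraic map on $U\subset\mathbb R^d$ and an integer $N$, there is a nonzero polynomial $f$ with the following property. Near each point of $U$ where $f\ne0$, the map is defined and $C^N$, and each partial derivative of order at most $N$ of each entry has constant sign, possibly zero.

## 3 Derivations

### Setup and main theorem

Positivity constrains the imputer through the cone of *one-sided contrasts*,

$$\mathcal C=\{A\in\mathcal L:\ A\succeq0\}.$$

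Every nested pair contributes one. For $A\in\mathcal C$ we have $\operatorname{tr}(AS)\ge0$, so

$$e_A(y)\ \ge\ \operatorname{tr}(AR)-y^\top Ay. \tag{4}$$

The imputer must therefore undercorrect wherever $y^\top Ay$ is small. For $t\ge0$, define

$$\mathcal C_t(R)=\{A\in\mathcal C:\ \|A\|=1,\ \operatorname{tr}(AR)\ge t\},$$

$$\mathcal N_t(R)=\{y:\ y^\top Ay\le1\text{ for some }A\in\mathcal C_t(R)\}.$$

The set $\mathcal N=\mathcal N_0$ depends only on the list. Call a set *wide* if it contains balls of arbitrarily large radius, and put

$$\kappa(R)=\sup\{t\ge0:\ \mathcal N_t(R)\text{ is wide}\},\qquad\sup\emptyset=0.$$

Note that $\kappa(rR)=r\kappa(R)$.

**Theorem 3.1 (Least attainable bias).** *In the model of Section 2, fix a candidate list and a matrix $R_0\succ0$. Exactly one of the following cases holds.*

*(a) $\mathcal C=\{0\}$. Then for every $R\succ0$ some imputer has zero bias.*

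*(b) $\mathcal C\ne\{0\}$ and $\mathcal N$ is not wide. Then $B(R)>0$ for every $R\succ0$, and there are constants $c,C>0$ such that, for all small $r$,*

$$e^{-C/r}\le B(rR_0)\le e^{-c/r}.$$

*(c) $\mathcal N$ is wide. Then $B(R)\ge\kappa(R)>0$ for every $R\succ0$, and*

$$\lim_{r\to0}B(rR_0)/r=\kappa(R_0).$$

If $\mathcal C=\{0\}$, then $\mathcal N$ is empty, so the cases are exclusive. If $\mathcal C\ne\{0\}$, compactness gives

$$t_0(R)=\min\{\operatorname{tr}(AR):A\in\mathcal C,\ \|A\|=1\}>0.$$

Since $\mathcal N=\mathcal N_{t_0(R)}(R)$, we have $\kappa(R)>0$ exactly when $\mathcal N$ is wide. The next two parts prove the upper and lower bounds. The constants $c$ and $C$ may change from line to line.

### Constructing an imputer

The plan is to skip the correction on some data sets and enlarge it on others. The first lemma says which corrections can be made. For $T$ symmetric and $s\ge0$, call $(T,s)$ *feasible* if $\operatorname{tr}(AT)+s>0$ for every $A\in\mathcal C$ with $\|A\|=1$.

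**Lemma 3.1.** *For each feasible pair there is $S\succeq0$ with*

$$|\operatorname{tr}\{A(S-T)\}|\le s\|A\|\quad\text{for all }A\in\mathcal L.$$

*The solution of least Frobenius norm is a locally bounded semialgebraic function of the pair.*

*Proof.* The symmetric matrices satisfying the display form the convex set $T+\mathcal L^\perp+s\mathcal K$, where $\mathcal K\subset\mathcal L$ is the dual unit ball. Suppose this set misses the open cone of positive definite matrices. Then a nonzero symmetric $A$ separates the two. Its functional is bounded above on the first set, so $A\in\mathcal L$. It is bounded below on the cone, so $A\succeq0$ and its infimum there is zero. Hence $\operatorname{tr}(AT)+s\|A\|\le0$, contradicting feasibility.

So some $T+E_0+sE_1$ is positive definite, with $E_0\in\mathcal L^\perp$ and $E_1\in\mathcal K$. The same $E_0$ and $E_1$ work for nearby pairs, which gives local boundedness. The least-norm solution is unique, and it is semialgebraic by S1. ∎

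Suppose $(T,s)$ depends polynomially on a variable in a closed semialgebraic set and is feasible throughout that set. By S2, the solution then grows at most polynomially. This gives the integrability required of the imputers below.

**Proof of part (a).** Every pair is feasible. Taking $T=yy^\top-R$ and $s=0$ gives $e_A\equiv0$ for all $A\in\mathcal L$. ∎

The second lemma builds a weight that is supported where the correction can be made and whose Gaussian averages are almost one. Its proof adapts an iteration from irregular sampling theory (Feichtinger & Gröchenig, 1992).

**Lemma 3.2.** *Suppose each cube $Q$ of a regular grid in $\mathbb R^d$ contains a ball $O_Q\subset G$ of radius $1/2$. Then there are constants $0<\nu_-\le\nu_+$ and a measurable function $\nu$, zero outside $G$ and with values in $\{0\}\cup[\nu_-,\nu_+]$, such that $\nu_\delta(y)=\nu(y/\delta)$ satisfies*

$$\|\varphi*\nu_\delta-1\|_\infty\le Ce^{-c/\delta^2}$$

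*for all small $\delta$, uniformly in $\Sigma\succeq I$.*

*Proof.* For bounded $g$, move the mass in each cube into its ball:

$$g^\sharp=\sum_Q\Big(\int_Qg\Big)\frac{\mathbf 1_{O_Q}}{|O_Q|}.$$

Then $g^\sharp-g$ integrates to zero on every cube and is bounded by $C\|g\|_\infty$.

Let $k$ be a real Schwartz function with $\hat k=1$ on the unit ball, and let $k_\omega(y)=\omega^dk(\omega y)$. Subtracting from the kernel its value at one point of each cube gives, for $\omega\le1$,

$$\|k_\omega*(g^\sharp-g)\|_\infty\le C\omega\|g\|_\infty.$$

Fix $\omega$ with $C\omega\le1/3$. A Neumann series then solves $g+k_\omega*(g^\sharp-g)=1$, with $1/2\le g\le3/2$.

Put $\nu=g^\sharp$ and $u=g^\sharp-g$, so that $\nu-1=u-k_\omega*u$. Let $\varphi_0$ be the standard normal density and let $\Omega=\omega/\delta$. Since $\Sigma\succeq I$,

$$\|\varphi*\nu_\delta-1\|_\infty\le\|u\|_\infty\,\|\varphi_0-\varphi_0*k_\Omega\|_{L^1}.$$

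The last function has Fourier transform $e^{-|\xi|^2/2}\{1-\hat k(\xi/\Omega)\}$, which vanishes on $|\xi|\le\Omega$. For $\Omega\ge1$, its $H^d$ norm is at most $Ce^{-\Omega^2/4}$. ∎

**Proof of the upper bounds in (b) and (c).** Let $R=rR_0$, and take any $t>0$ for which $\mathcal N_t(R_0)$ is not wide. Then for some $L$, every ball of radius $L$ contains a point outside $\mathcal N_t(R_0)$. The map $y\mapsto(y^\top Ay)^{1/2}$ is 1-Lipschitz when $A\in\mathcal C$ and $\|A\|=1$. So every cube of side $2L+1$ contains a ball of radius $1/2$ inside the closed semialgebraic set

$$G=\{y:\ y^\top Ay\ge1/4\text{ for all }A\in\mathcal C_t(R_0)\}.$$

Apply Lemma 3.2, and set $\delta^2=8\nu_+r\operatorname{tr}R_0$.

Let $y\in\delta G$ and $v\in[\nu_-,\nu_+]$. We claim that $(yy^\top-vR,\ vrt)$ is feasible. If $A\in\mathcal C_t(R_0)$, then

$$y^\top Ay\ge\delta^2/4=2\nu_+\operatorname{tr}R>v\operatorname{tr}(AR).$$

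For every other $A\in\mathcal C$ of norm one, $v\operatorname{tr}(AR)<vrt$. This proves the claim.

Where $\nu_\delta(y)>0$, let $S(y)$ be given by Lemma 3.1 with $v=\nu_\delta(y)$. Elsewhere let $S(y)=yy^\top$. For $\|A\|\le1$,

$$\big|e_A(y)-\{1-\nu_\delta(y)\}\operatorname{tr}(AR)\big|\le rt\,\nu_\delta(y).$$

Convolving with $\varphi$ gives

$$B(rR_0)\le rt+Cre^{-c/r}. \tag{5}$$

In case (c), any $t>\kappa(R_0)$ is allowed, so $\limsup B(rR_0)/r\le\kappa(R_0)$.

In case (b), take $t=t_0(R_0)$. Then $\mathcal C_t(R_0)$ contains every $A\in\mathcal C$ of norm one, so $(yy^\top-vR,\ 0)$ is already feasible. The term $rt$ disappears from (5). ∎

### What no imputer can remove

A small bias forces $e_A$ to have small averages against band-limited densities.

**Lemma 3.3.** *Let $A\in\mathcal C$. Let $w$ be a probability density such that $\hat w$ is smooth, vanishes outside a ball $|\xi|\le\Omega$ with $\Omega\ge1$, and has derivatives of order at most $d$ bounded by $K$. Then every imputer satisfies*

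$$\int we_A\ \le\ CK\,\Omega^{2d}\,e^{(1+\|R\|_{\rm op})\Omega^2/2}\,\sup_h|b_A(h)|,$$

*where $C$ depends only on $d$ and an upper bound for $\|R\|_{\rm op}$.*

*Proof.* Assume the supremum is finite. Define a Schwartz function $\mu$ by $\hat\mu(\xi)=\hat w(\xi)e^{\xi^\top\Sigma\xi/2}$, so that $\varphi*\mu=w$. The function $\operatorname{tr}(AS)$ is nonnegative, and its convolution with $\varphi$ grows at most quadratically. Fubini's theorem therefore applies and gives $\int we_A=\int\mu b_A$. Finally, $\|\mu\|_{L^1}\le C\|\hat\mu\|_{H^d}$, which is at most the stated factor. ∎

**Proof of the lower bound in (b).** Fix a nonzero $A\in\mathcal C$ and a density $w_0$ whose Fourier transform is smooth and supported in the unit ball. For $w(y)=\Omega^dw_0(\Omega y)$, inequality (4) gives

$$\int we_A\ge\operatorname{tr}(AR)-C\Omega^{-2}.$$

For large $\Omega$, this is at least $\operatorname{tr}(AR)/2$, so $B(R)>0$ by Lemma 3.3. When $R=rR_0$, we can take $\Omega^2=C/r$, which gives $B(rR_0)\ge e^{-C/r}$ for small $r$. ∎

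**Proof of the lower bound in (c).** Here the contrast must vary with the data. Fix $R$, numbers $0<t<\kappa(R)$ and $\varepsilon>0$, and an imputer with $b<\infty$. The set $U=\sqrt\varepsilon\,\mathcal N_t(R)$ is wide and semialgebraic. By S1, there is a semialgebraic map $A(\cdot)$ on $U$ with

$$A(y)\in\mathcal C_t(R),\qquad y^\top A(y)y\le\varepsilon. \tag{6}$$

The proof has four steps.

*Step 1: large balls on which the contrast is regular.* Consider the supremum of the radii $\rho\le s$ of balls in $U$ whose centers satisfy $|y|\le s$. This is a semialgebraic function of $s$ that tends to infinity. By S2, it eventually exceeds $s^\alpha$ for some $\alpha\in(0,1]$. Fix an integer $J>1/\alpha$, put $N=2J+d$, and take the polynomial $f$ from S3.

Every ball of radius $\rho$ contains a ball of radius $c\rho$ on which $f\ne0$. To see this, rescale to the unit ball and normalize $f$ to have maximum modulus one on the half ball. Its gradient on the unit ball is then bounded in terms of its degree and $d$ alone.

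We obtain balls $O\subset U$, with centers $y_0$ and arbitrarily large radii $\rho$, such that $|y_0|\le C\rho^{1/\alpha}$. On each, $A(\cdot)$ is $C^N$, and all derivatives of its entries up to order $N$ have constant sign.

*Step 2: derivative bounds.* Constant signs control the size of derivatives, an idea from Gromov (1987). Let $\eta\ge0$ be a fixed smooth bump function, rescaled to be supported in $O$ and equal to one on the concentric half ball. For an entry $a$ of $A(\cdot)$ and $|\beta|\le N$,

$$\int\eta\,|\partial^\beta a|=\Big|\int a\,\partial^\beta\eta\Big|\le C\rho^{d-|\beta|}.$$

Let $\chi$ be a fixed smooth probability density, rescaled to be supported in the half ball, and put $T=\chi A(\cdot)$. The Leibniz rule gives $\|\partial^\beta T\|_{L^1}\le C\rho^{-|\beta|}$ for $|\beta|\le N$. Integrating once in each coordinate then gives

$$\|\partial^\beta T\|_\infty\le C\rho^{-d-|\beta|},\qquad|\beta|\le2J. \tag{7}$$

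*Step 3: approximate deconvolution.* Let $H=\frac12\operatorname{tr}(\Sigma\nabla^2)$, so that $e^{sH}$ is convolution with the $N(0,s\Sigma)$ density. Define

$$\mu=\sum_{j<J}\frac{(-H)^jT}{j!}.$$

This function takes values in $\operatorname{span}\mathcal C$, and $\int\|\mu\|\le1+C\rho^{-2}$. Differentiating $e^{sH}\sum_{j<J}(-sH)^jT/j!$ in $s$ shows that $\varphi*\mu=T+F$, where

$$F=\int_0^1\frac{(-s)^{J-1}}{(J-1)!}\,e^{sH}H^JT\,ds.$$

By (7),

$$\|F(y)\|\le C\rho^{-d-2J}\exp\{-c\operatorname{dist}(y,O)^2\}. \tag{8}$$

*Step 4: testing the imputer.* Let $A_*$ be a relative interior point of $\mathcal C$, and put $s_*(y)=\operatorname{tr}\{A_*S(y)\}\ge0$. Every $A'\in\operatorname{span}\mathcal C$ satisfies $C\|A'\|A_*\pm A'\succeq0$. Hence

$$|e_{A'}(y)|\le C\|A'\|\,\{s_*(y)+1+|y|^2\}.$$

Because $b<\infty$, we have $(\varphi*s_*)(h)\le C(1+|h|^2)$. So the integral of $s_*$ over the unit ball centered at $h$ is also at most $C(1+|h|^2)$. Combining these bounds with (8),

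$$\int|e_{F(y)}(y)|\,dy\le C\rho^{-2J}(1+|y_0|+\rho)^2\le C\rho^{2/\alpha-2J}\longrightarrow0.$$

The same bounds justify Fubini's theorem in the equality below, and the last inequality uses (4) and (6):

$$(1+C\rho^{-2})\,b\ \ge\int b_{\mu(h)}(h)\,dh=\int e_{T(y)+F(y)}(y)\,dy\ \ge\ t-\varepsilon-o(1).$$

Let $\rho\to\infty$, then $\varepsilon\to0$ and $t\to\kappa(R)$. This gives $b\ge\kappa(R)$ and completes the proof of Theorem 3.1. ∎

### Nested lists

Call a list *blockwise* if $\mathcal L$ is spanned by mutually orthogonal nonzero projections $\Pi_i$, and let $p_i$ be their ranks. A nested sequence is blockwise, with $\Pi_i=P_{i+1}-P_i$. So is the list of all subsets of mutually orthogonal groups of predictors.

**Theorem 3.2 (Exact exponent).** *For a blockwise list and any $R_0\succ0$,*

$$\lim_{r\to0}\ r\log B(rR_0)=-2\min_i\frac{\zeta_{p_i}^2}{\operatorname{tr}(\Pi_iR_0)}.$$

For one nested pair differing by $p$ parameters, the imputer can thus replace the bias $\tau=\operatorname{tr}(\mathrm{RIV}_\perp)$ by $\exp\{-(2\zeta_p^2+o(1))/\tau\}$, and this is optimal.

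*Proof of the lower bound.* Take a block $\Pi$ of rank $p$, put $\tau=\operatorname{tr}(\Pi R)$, and fix $\varepsilon>0$. The first Dirichlet eigenvalue of the ball of radius $1/2$ in $\mathbb R^p$ is $4\zeta_p^2$. So there is a smooth real $\psi$ supported in that ball with

$$\int|\nabla\psi|^2\le(1+\varepsilon)\,4\zeta_p^2\int\psi^2.$$

The density $w_1\propto|\hat\psi|^2$ has second moment at most $(1+\varepsilon)4\zeta_p^2$. Its Fourier transform is smooth and supported in the unit ball.

Put $\Omega^2=(1+\varepsilon)^2\,4\zeta_p^2/\tau$. Let $w$ be the product of $\Omega^pw_1(\Omega\,\Pi y)$ and a fixed density in the remaining coordinates, the latter also having a smooth Fourier transform supported in the unit ball. By (4), $\int we_\Pi\ge\tau\varepsilon/(1+\varepsilon)$. Lemma 3.3, with radius $\Omega+1$, gives

$$\liminf_{r\to0}r\log B(rR_0)\ge-\frac{2(1+\varepsilon)^2\zeta_p^2}{\operatorname{tr}(\Pi R_0)}.$$

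Let $\varepsilon\to0$ and choose the block that gives the largest bound.

*Proof of the upper bound.* Fix $0<\Omega<2\zeta_p$. We first find a constant $K$ and a function $u\in L^\infty(\mathbb R^p)$ such that

$$u(x)\ge1-|x|^2,\qquad\Big|\int u\psi\Big|\le K\sup_{|\xi|\ge\Omega}|\hat\psi(\xi)|\quad\text{for all real }\psi\in L^1. \tag{9}$$

The functions satisfying the first condition form a convex, weak-$*$ closed set $\mathcal P$. Those satisfying the second are bounded by $K$ and form a convex, weak-$*$ compact set $\mathcal U_K$. The latter contains $K\cos(\xi^\top x+\theta)$ for all $\theta$ and all $|\xi|\ge\Omega$.

If the two sets are disjoint, some $g\in L^1$ satisfies $\sup_{\mathcal U_K}\int gu<\inf_{\mathcal P}\int gu$. This forces $g\ge0$ and $g\ne0$, so we may normalize $g$ to be a probability density. The infimum then equals $1-\int|x|^2g$, and therefore

$$K|\hat g(\xi)|<1-\int|x|^2g\qquad\text{for all }|\xi|\ge\Omega.$$

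Suppose this happened for every $K$. The resulting densities have second moments below one, so they are tight. A weak limit as $K\to\infty$ has second moment at most one and a characteristic function vanishing for $|\xi|\ge\Omega$. It therefore has a density, which contradicts (3). So (9) has a solution.

For each block, take such a $u$ and put $\tau=\operatorname{tr}(\Pi R)$. Rescale $\Pi Y$ to obtain a completed-data estimate $X^*$ with

$$|\Pi X^*|^2=|\Pi Y|^2-\tau+\tau\,u(\Pi Y/\sqrt\tau). \tag{10}$$

The right side is nonnegative by (9). Leave the coordinates outside the blocks equal to those of $Y$, and realize $X^*$ through (1).

The vector $\Pi Y/\sqrt\tau$ is normal with covariance at least $I/\tau$ on its block. Applying (9) to its density gives

$$|b_\Pi(h)|\le K\tau e^{-\Omega^2/(2\tau)}.$$

Each $P_l-P_k$ is a combination of the $\Pi_i$ with coefficients at most one in absolute value. Sum over blocks and let each $\Omega$ increase to $2\zeta_{p_i}$. ∎

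On almost every data set, the block deviance (10) lies within $K\tau$ of the analyst's corrected deviance $|\Pi Y|^2-\tau$. The small bias is therefore not bought with large fluctuations.

### Bayesian imputers

Call an imputer *Bayesian* if it draws from the posterior predictive distribution under a prior $\pi$ on $h$. The prior may be improper, provided that $\int\varphi(y-h)\,\pi(dh)$ is finite and positive for all $y$. It may depend on the list and on $R$. Ridge priors, model-averaging priors and priors concentrated on a submodel are all included.

**Theorem 3.3 (No prior removes the trace).** *For each $R_0\succ0$ there is $c>0$ with the following property. If $R=rR_0$ with $0<r\le1$, then every Bayesian imputer satisfies*

$$\sup_h|b_A(h)|\ge c\operatorname{tr}(AR)\qquad\text{for every }A\in\mathcal C.$$

*This holds for any $M$ and for both ways of pooling.*

*Proof.* The function

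$$\Psi(y)=\log\int\exp\big(h^\top\Sigma^{-1}y-\tfrac12h^\top\Sigma^{-1}h\big)\,\pi(dh)$$

is smooth and convex, and the posterior mean is $\Sigma\nabla\Psi(y)$. Given $Y=y$, each completed-data estimate therefore has mean

$$\bar x=y-\Gamma y+R\nabla\Psi(y).$$

Jensen's inequality gives $S(y)\succeq\bar x\bar x^\top$. Since $\bar x^\top A\bar x\ge2y^\top A\bar x-y^\top Ay$,

$$e_A(y)\ge\operatorname{tr}(AR)-2y^\top A\Gamma y+2y^\top AR\,\nabla\Psi(y). \tag{11}$$

Diagonalize $R^{1/2}AR^{1/2}=W\operatorname{diag}(\lambda_i)W^\top$, with $W$ orthogonal and $\lambda_i\ge0$. Substitute $y=R^{1/2}Wx$ and write $\tilde\Psi(x)=\Psi(y)$. The last term of (11) becomes

$$2\sum_i\lambda_ix_i\,\partial_i\tilde\Psi(x).$$

Convexity makes $\partial_i\tilde\Psi$ nondecreasing in $x_i$. So this term has a nonnegative average over the $2^d$ sign changes of $x$.

Fix a spherically symmetric random vector $Z$ with identity covariance and a smooth, compactly supported characteristic function. Let $\gamma=\|\Gamma\|_{\rm op}$, and let $w$ be the density of $(R/4\gamma)^{1/2}Z$. This density is invariant under the sign changes. Since $\Gamma R\preceq\gamma R$, averaging (11) gives

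$$\int we_A\ge\operatorname{tr}(AR)-\frac{\operatorname{tr}(A\Gamma R)}{2\gamma}\ge\tfrac12\operatorname{tr}(AR).$$

The matrices $R/4\gamma$ stay in a compact set of positive definite matrices for $0<r\le1$. Lemma 3.3 therefore applies with $\Omega$ and $K$ depending only on $R_0$. ∎

## 4 Worked examples

**A closed-form imputer.** Suppose all the $P_k$ are diagonal in one orthonormal basis, as they are for a nested list or an orthogonal design. In that basis, put $r_i=R_{ii}$ and $\gamma_i=r_i/(1+r_i)$. The matrix $R$ need not be diagonal.

**Proposition 4.1.** *Use (1) to obtain the completed-data estimate*

$$X_i^*=\operatorname{sign}(Y_i)\sqrt{Y_i^2-2r_i\sin^2\!\big(Y_i/\sqrt{2r_i}\big)}.$$

*Then coordinate $i$ contributes the bias*

$$\mathbb E_hX_i^{*2}-\mathbb E_hX_i^2=r_i\,e^{-1/\gamma_i}\cos\!\big(h_i\sqrt{2/r_i}\big).$$

*Proof.* The root is real because $\sin^2x\le x^2$. Its square equals $Y_i^2-r_i+r_i\cos(Y_i\sqrt{2/r_i})$. Now use $\mathbb E_h\cos(\omega Y_i)=\cos(\omega h_i)\,e^{-\omega^2(1+r_i)/2}$. ∎

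Congenial imputation contributes the bias $r_i$. With 10%, 20%, 30% and 50% missing information, the rule multiplies this by at most $0.000046$, $0.0068$, $0.036$ and $0.14$ in absolute value. One completed data set suffices, and it serves every list that is diagonal in the same basis.

**Classifying common lists.** The criterion of Theorem 3.1 can often be checked by inspection.

**Proposition 4.2.** *The following hold in the model of Section 2.*

*(i) Two non-nested candidates, or any number of candidates of equal dimension, fall in case (a).*

*(ii) A list containing a nested pair falls in case (b) if its projections commute or if $m\le3$.*

*(iii) Suppose the list contains $V$, $V+\langle a\rangle$, $V+\langle a'\rangle$ and $V+\langle a,a'\rangle$, where $a,a'\perp V$ are unit vectors and $0<|a^\top a'|<1$. Then it falls in case (c), and $B(R)\ge a^\top Ra$.*

*(iv) For all subsets of $d\ge2$ linearly independent, pairwise non-orthogonal predictors, $\kappa(rI)=(d-1)r$.*

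*Proof.* (i) The difference of two projections is semidefinite only if their ranges are nested. When dimensions are equal, every element of $\mathcal L$ has trace zero.

(ii) In both cases $\mathcal C$ is a nonzero polyhedral cone. It is either a section of the cone of nonnegative diagonal matrices or a closed convex cone of dimension at most two. Let $A_1,\dots,A_n$ be the vertices of $\mathcal C\cap\{\operatorname{tr}A=1\}$. Each $y\in\mathcal N$ satisfies $y^\top A_iy\le C$ for some $i$. So $\mathcal N$ lies in finitely many slabs of bounded width. These cover a vanishing fraction of a large ball, and hence $\mathcal N$ is not wide.

For the remaining parts we use one observation. Suppose $\mathcal L$ contains every symmetric matrix supported on a subspace $E$ of dimension at least two. Suppose also that some $P_l-P_k$ is the projection $\Pi$ onto a hyperplane of $E$. Then

$$\kappa(R)\ge\operatorname{tr}(\Pi R). \tag{12}$$

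Indeed, $\|\Pi\|=1$, so the normalized projections onto nearby hyperplanes of $E$ belong to $\mathcal C_t(R)$ for any fixed $t<\operatorname{tr}(\Pi R)$. The vectors annihilated by one of these projections include an open cone, which is wide.

(iii) Let $E=\langle a,a'\rangle$. Because $a^\top a'\ne0$, the matrices $aa^\top$, $a'a'^\top$ and the projection onto $E$ span the symmetric matrices on $E$. Apply (12) with $\Pi=aa^\top$.

(iv) Applying the same spanning argument to each pair of predictors shows that $\mathcal L$ contains all symmetric matrices. Take $\Pi$ to be the difference between the full model and a one-predictor model. Then (12) gives $\kappa(rI)\ge(d-1)r$. Conversely, if $A\in\mathcal C$, $\|A\|=1$ and $y^\top Ay\le1$, then $\operatorname{tr}A\le d-1+|y|^{-2}$. So $\mathcal N_t(rI)$ is bounded for $t>(d-1)r$. ∎

Three candidates are thus never enough to force a linear bias, but four can be. Table 1 collects the main examples.

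**Table 1.** *Worst-case bias when $R=rI$. Asymptotic entries are for $r\to0$ with the list fixed.*

| Candidate list | Congenial imputer | Best imputer |
|---|---|---|
| Two non-nested models | $\lvert q_1-q_2\rvert\,r$ | $0$ |
| Nested pair differing by $p$ parameters | $pr$ | $\exp\{-(2\zeta_p^2+o(1))/(pr)\}$ |
| All subsets of $d$ orthogonal predictors | $dr$ | $\exp\{-(\pi^2/2+o(1))/r\}$ |
| All subsets of $d\ge2$ pairwise correlated predictors | $dr$ | $(d-1+o(1))\,r$ |

## 5 Discussion

Five limits qualify these results.

**L1. The model is Gaussian with known variance.** The same experiment is the local limit behind the likelihood-ratio calculation of Waldman (n.d.), but we prove no finite-sample statement for other families. We treat differences of criteria only, so the design-imbalance term in the level of the log-likelihood is outside our scope.

**L2. The imputer is given every advantage.** It knows the list, and $R\succ0$ lets it move the completed-data estimate in any direction. Restricting the imputer preserves the lower bounds but may invalidate the constructions.

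**L3. The bias is a worst case over all parameter values.** The linear lower bound uses arbitrarily strong signals. This explains how any nonzero correlation can change the class of a list. We do not determine the least bias over a bounded parameter set.

**L4. The target is an expectation.** We make no claim about selection rates or interval coverage. Only the constructions of Theorem 3.2 and Proposition 4.1 are shown to stay near the corrected deviance on individual data sets.

**L5. The exponent is exact only for blockwise lists.** For other lists in case (b), we determine it up to a constant factor. All limits hold with the list and the shape of $R$ fixed.

Within these limits, whether the correction can be left to the imputer depends on the list. For a nested sequence it can, up to an exponentially small remainder, although no choice of prior achieves this. For all subsets of correlated predictors it cannot. There a bias of the order of the missing information survives every imputation method, and the analyst has to remove it.

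## 6 References

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik*, *4*, 99–157.

Cavanaugh, J. E., & Shumway, R. H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *Journal of Statistical Planning and Inference*, *67*, 45–65.

Chan, K. W., & Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statistica Sinica*. https://doi.org/10.5705/ss.202019.0314

Ehm, W., Gneiting, T., & Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. *Transactions of the American Mathematical Society*, *356*, 4655–4685.

Feichtinger, H. G., & Gröchenig, K. (1992). Iterative reconstruction of multivariate band-limited functions from irregular sampling values. *SIAM Journal on Mathematical Analysis*, *23*, 244–261.

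Gorbachev, D. V., Ivanov, V. I., & Tikhonov, S. Yu. (2019). *Uncertainty principles for eventually constant sign bandlimited functions*. arXiv:1904.11328.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*, *145–146*, 225–240.

Hartung, J. (1981). Nonnegative minimum biased invariant estimation in variance component models. *The Annals of Statistics*, *9*, 278–292.

Jacob, P. E., & Thiery, A. H. (2015). On nonnegative unbiased estimators. *The Annals of Statistics*, *43*, 769–784.

LaMotte, L. R. (1973). On non-negative quadratic unbiased estimation of variance components. *Journal of the American Statistical Association*, *68*, 728–730.

Meng, X.-L., & Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika*, *79*, 103–111.

Rubin, D. B. (1987). *Multiple imputation for nonresponse in surveys*. Wiley.

Saxena, K. M. L., & Alam, K. (1982). Estimation of the non-centrality parameter of a chi squared distribution. *The Annals of Statistics*, *10*, 1012–1016.

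Shimodaira, H., & Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics*, *70*, 421–438.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Waldman, M. (n.d.). *Model selection after multiple imputation: A deviance correction for AIC, BIC, and likelihood-ratio tests*. https://marcus-waldman.github.io/mi-spectral/
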